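# Overlapping Clustering from a Spectral Gap: No Pure Nodes and No Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many overlapping clustering models, each entity is a noisy point of an unknown cone with $K$ corners. Known efficient algorithms need entities at the corners, sparse memberships, or a prior with the algebraic structure of the Dirichlet. We show that a spectral gap can replace all three. Suppose the membership law is balanced, fills the cone near its mean, and satisfies a Poincaré inequality. Then, for large $K$, the cone can be learned from $\mathrm{poly}(K)$ points in polynomial time. The law is unknown and nonparametric, its coordinates may be densely dependent, and an adversary may rescale every point. The main step shows that the supporting hyperplanes of any law with a spectral gap have a net of polynomial size, computable from moments of bounded order. We obtain per-node error bounds for degree-corrected networks and per-word bounds for topic models.

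## 1 Introduction

A person can divide her time among many communities, and a word can be used in many topics. Mao, Sarkar and Chakrabarti [1] showed that the standard models of such data share one geometry. These include the Mixed Membership Stochastic Blockmodel [3], its degree-corrected variants [4, 5], and topic models. After a spectral step, entity $i$ is a vector

$$x_i\approx\gamma_iX\theta_i .$$

Here $\theta_i$ is its membership vector, $\gamma_i>0$ is a nuisance scale such as a degree, and the columns of $X$ are the corners of a cone. They proved that a one-class SVM finds the corners if every community has a *pure* node, one that belongs to it alone. The methods of [2, 4, 6, 7] make the same assumption.

When communities overlap heavily, there are no pure nodes, even approximately. If $\theta$ is uniform on the simplex, the probability that some coordinate exceeds $1/2$ is $K2^{1-K}$. A method that picks its corners from the data then needs exponentially many nodes. The analysis in [2] avoids this by adding $K$ pure nodes to the Dirichlet sample.

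Three approaches avoid pure nodes. Moment methods [8, 9, 10] decompose a tensor that has low rank because a Dirichlet vector is built from independent variables. Dependence between communities destroys this structure, and so do degrees that depend on memberships. Face-finding [11] needs many points on low-dimensional faces. Volume criteria identify the cone whenever the memberships are sufficiently scattered, and they allow correlations [12, 13, 14]. They lead to nonconvex programs with no polynomial-time guarantee.

In this paper we give a polynomial-time algorithm for a nonparametric class of membership laws. Besides balance and a form of scattering, we assume only a Poincaré inequality. The class contains all balanced log-concave densities on the orthant with bounded Hessian, as well as balanced Dirichlet laws with bounded parameters summing to at least $C\log^2K$. The scales $\gamma_i$ are arbitrary. To our knowledge, no polynomial-time algorithm was known even for Gaussian memberships truncated to the orthant, or for uniform memberships with degrees that depend on them.

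The idea is to look for facets. In the uniform example, the corners are about $K$ standard deviations from the mean, but every facet is about one standard deviation away. Let $w$ be the normal of a facet. The variable $\langle w,x\rangle$ is nonnegative, so it has no Gaussian summand. We show that this forces almost all of $w$ into the leading eigenspaces of a few contracted cumulant tensors. The Poincaré inequality keeps the dimension of these eigenspaces bounded, and it lets a random contraction find them. This gives a short list containing an approximation of every facet normal. These approximations act as pure nodes of the *dual* cone. One SVM and one linear program per community then make them accurate.

Several tools are borrowed. Lemma 2.1 is a known kind of estimate: Appell polynomials are used with Poincaré inequalities in [16], and cumulant bounds and Appell polynomials are central to recent proofs of the Kannan–Lovász–Simonovits (KLS) conjecture [17, 18]. Gaussian contraction comes from tensor decomposition [19]. Reweighted moments were used in [15] to find one halfspace in a product distribution. The normalization is that of Tyler and Forster [20, 21], and the "loner" test is from [6, 7]. Our contributions are Lemma 2.2, the resulting Theorem 2.3, and the recovery guarantee of Theorem 2.8. All proofs are in the Appendix.

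## 2 Proposed work

Let $s$ be a random vector in $\mathbb R^K_{\ge0}\setminus\{0\}$, $K\ge2$, with mean $\mu$ and covariance $\Sigma$. Let $s_1,\dots,s_n$ be independent copies, and let $\theta_i=s_i/\|s_i\|_1$.

**Problem 1 (Cone problem without pure nodes).** We are given
$$x_i=\gamma_iX(\theta_i+\xi_i),\qquad \gamma_i>0,\quad\|\xi_i\|_1\le\epsilon ,$$
where $X\in\mathbb R^{K\times K}$ is invertible. The quantities $X,\gamma_i,\xi_i$ may depend arbitrarily on the whole sample. Infer $X$ up to the order and lengths of its columns.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and $S=\mathbb E ss^T$. A random vector $y$ has *Poincaré constant at most $N$* if $\operatorname{Var}f(y)\le N\,\mathbb E\|\nabla f(y)\|^2$ for all locally Lipschitz $f$, where $\|\nabla f\|$ is the local slope. A $\lambda$-Lipschitz image of $y$ then has constant at most $\lambda^2N$. Also, every 1-Lipschitz $f$ satisfies $\mathbb P(|f-\mathbb Ef|>t\sqrt N)\le6e^{-t}$ [23]. We treat eigendecompositions and linear and convex quadratic programs as exact polynomial-time primitives.

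Our conditions involve constants $L\ge2$, $\beta>0$, $\psi>0$, $r\ge1$, and an overlap level $a\in(0,1]$ that may depend on $K$. Roughly, a node takes part in $aK$ communities.

**Condition 1 (Balance).** $a/L\le\mu_j\le La$ for all $j$, and $(a/L)I\preceq\Sigma\preceq LaI$.

**Condition 2 (Spectral gap).** The Poincaré constant of $s$ is at most $L$.

**Condition 3 (Filling).** For every $d\in(0,r]^K$ with $a\|d-\mathbf 1\|^2\le r$, every closed halfspace containing $d\circ\mu$ has probability at least
$$K^{-\psi}\prod_{j:\,d_j<1/2}d_j^{\,\beta}.$$

Condition 3 is a population form of the scattering conditions in [12, 13]. Some such condition is needed, since a law that stays away from the facets also fits inside other cones. It concerns only points within a bounded number of standard deviations of the mean.

We first find supporting hyperplanes from population moments, and then solve Problem 1.

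### 2.1 The Ideal Facet Problem

Let $y\in\mathbb R^K$ have Poincaré constant at most an integer $N$, and let $\|\operatorname{Cov}y\|\le2$. Let $\kappa_k$ be its $k$-th cumulant tensor, and put $\mathcal T_k=N^{1-k/2}\kappa_k$. We write $\mathcal T_k(G)$ for the contraction with a tensor $G$ of lower order.

**Lemma 2.1 (Cumulant slices are small).** For every unit vector $u$ and every $k\ge2$, we have $\|\mathcal T_k(u)\|_F\le2(k-1)!$.

The next lemma converts nonnegativity into information about cumulants. Let $\kappa_{i,j}$ denote the joint cumulant of $i$ copies of $Z$ and $j$ copies of $Y$.

**Lemma 2.2 (A nonnegative variable has no Gaussian summand).** Let $\Lambda\ge1$ and $0<\delta<1/2$. Let $D=\lceil C_1\Lambda^3\delta^{-4}\rceil$ for a large absolute constant $C_1$. Let $Z\ge0$ and $Y$ have exponential moments near the origin, with $\mathbb EZ\le\Lambda$ and $\mathbb EY=0$. Suppose that

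- $|\kappa_{i,j}|\le2(i+j-1)!$ whenever $i+j\ge2$, and
- $|\kappa_{k+1,1}|\le2^{-D}$ and $|\kappa_{k,2}|\le2^{-D}$ for $1\le k\le D$.

Then $|\operatorname{Cov}(Z,Y)|\le\delta$.

Together, the lemmas give a result that assumes nothing about the shape of the support.

**Theorem 2.3 (Supporting hyperplanes can be listed).** For $\Lambda,\delta,D$ as above, there is $C=C(\Lambda,\delta)$ with the following property. Suppose $y$ has Poincaré constant at most $N\le K$, and $\|\mathbb Eyy^T-I\|\le\delta$. Let
$$\mathcal W=\{w:\ \|w\|=1,\ \ \langle w,y\rangle\ge0\text{ a.s.},\ \ \mathbb E\langle w,y\rangle\le\Lambda/\sqrt N\}.$$
Given $N$ and the moments of $y$ up to order $D+2$, with entrywise error at most $K^{-C}$, a randomized algorithm runs in time $K^C\log(2/p)$ and returns a list $\mathcal U$ in the unit ball. With probability at least $1-p$, every $w\in\mathcal W$ is within $5\delta$ of $\mathcal U$.

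If $N$ is bounded, we may take $\Lambda=2\sqrt N$. Then $\mathcal W$ consists of *all* unit normals of hyperplanes through the origin that have the whole population on their positive side.

### 2.2 The Empirical Facet Problem

From now on, we assume Conditions 1–3 with the radius $r=r(L)$ given in (3) below. We also assume
$$aK\ge C_0\log^2K,\qquad n\ge K^{C_0},\qquad\epsilon\le K^{-C_0},\tag{1}$$
where $C_0=C_0(L,\beta,\psi)$ is sufficiently large. In particular, $K$ exceeds any prescribed constant. Other constants $C$ may depend on $L,\beta,\psi$, but not on $C_0$.

To remove the scales, we compute an invertible matrix $F$ such that the points $\hat y_i=\sqrt K\,Fx_i/\|Fx_i\|$ satisfy
$$\Big\|\frac1n\sum_i\hat y_i\hat y_i^T-I\Big\|\le\frac1K.\tag{2}$$
Let $\hat m$ be the mean of the $\hat y_i$.

**Lemma 2.4 (Normalization preserves the gap).** Fix constants $D$ and $\nu_0$. With probability at least $1-1/(2n)$, such an $F$ is found in polynomial time, and a positive multiple $J$ of $FX$ has the following properties.

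(a) The singular values of $JS^{1/2}$ lie in $[1/2,2]$.

(b) For a fresh copy $s$, let $\omega=\sqrt K/\max(\|Js\|,\sqrt K/2)$ and $y=\omega Js$. Then $y$ has Poincaré constant at most $N=\lceil16L^2/a\rceil$. Its moments up to order $D+2$ are within $K^{-\nu_0}$ of the empirical moments of the $\hat y_i$.

(c) The vector $c=J^{-1}\hat m$ satisfies $0.9\mu\le c\le1.1\mu$ and $\|c-\mu\|\le9L^2\sqrt a$.

(d) There is $Q=Q(L)\ge1$ such that the linear bijection $v(w)=c\circ(J^Tw)/\sqrt a$ satisfies
$$\|v(w)\|/Q\le\|w\|\le Q\big(\|v(w)\|+|\mathbf 1^Tv(w)|\big).$$

We now fix the following constants, which depend only on $L$:
$$\zeta=\frac1{16Q},\quad\delta'=\frac{\zeta}{11Q^2},\quad\delta=\frac{\delta'}{12Q},\quad\Lambda=15QL,\quad R=2\Big\lceil\frac7\delta\Big\rceil,\quad r=(1.1R+9L^3)^2.\tag{3}$$
We take $D$ and $\nu_0\ge2$ as Theorem 2.3 requires for this $\Lambda$ and $\delta$.

The true facet normals are the vectors $w_j^*$ with $v(w_j^*)=e_j$. We search for them in the polytope
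$$\mathcal D=\{w:\ \langle w,\hat y_i\rangle\ge0\text{ for all }i,\ \ \langle w,\hat m\rangle=\sqrt a\}.$$
The equality constraint says that $\mathbf 1^Tv(w)=1$.

**Lemma 2.5 (The feasible set is nearly a simplex).** With probability at least $1-1/(4n)$, the following holds whenever the conclusions of Lemma 2.4 do. For every $w\in\mathcal D$, the vector $v(w)$ is within $\delta$ of the standard simplex. For every $j$, some $w\in\mathcal D$ has $\|v(w)-e_j\|_1\le5L^2K\epsilon$.

Let $\mathcal U$ be the list of Theorem 2.3, computed from the $\hat y_i$ with $p=1/(4n)$. A *candidate* is the Euclidean projection onto $\mathcal D$ of a vector $tu$, where $u\in\mathcal U$ and $t\in\delta\mathbb Z\cap[0,2Q]$. A candidate $w$ is a *loner* if it is more than $2\delta'$ from the convex hull of the candidates that are more than $\zeta$ from $w$. The next two lemmas hold when the preceding steps succeed.

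**Lemma 2.6 (Each facet has its own loners).** Every maximal set of loners with pairwise distances above $4\zeta$ has exactly $K$ elements. They can be labeled $\tilde w_1,\dots,\tilde w_K$ so that $\|\tilde w_j-w_j^*\|\le2\zeta$.

**Lemma 2.7 (A rough facet can be made accurate).** Let $h_j$ solve the one-class SVM
$$\max_{\|h\|\le1}\ \min_{k\ne j}\ \langle h,\tilde w_j-\tilde w_k\rangle,$$
and let $\hat w_j$ maximize $\langle h_j,w\rangle$ over $\mathcal D$. Then
$$\|v(\hat w_j)-e_j\|\le K^C\big(\epsilon+(\log n/n)^{1/\beta}\big).$$

**Theorem 2.8 (Recovery of the cone).** Assume Conditions 1–3 with $r=r(L)$, and assume (1). Algorithm 1 runs in time polynomial in $n$. With probability at least $1-1/n$, its output satisfies
$$\Pi\hat WX=(I+E)\,\Omega,\qquad\|E\|\le K^C\big(\epsilon+(\log n/n)^{1/\beta}\big).$$
Here $\Pi$ is a permutation matrix, and $\Omega$ is a positive diagonal matrix whose entries are within a factor $2L^2$ of each other. A bound of the same form holds for $\max_i\|\gamma_i^{-1}\Omega^{-1}\Pi\hat Wx_i-\theta_i\|_1$.

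The matrix $\Omega$ reflects the unknown lengths of the corners. The algorithm does not need $\epsilon$, $\beta$ or $\psi$. It needs $a$ only up to a constant factor, which can be absorbed into $L$.

> **Algorithm 1 (SVM-facet).** Input: $x_1,\dots,x_n$, $a$, $L$.
>
> 1. Compute $F$ and the points $\hat y_i$ satisfying (2).
> 2. Compute the list $\mathcal U$ from the moments of the $\hat y_i$.
> 3. Form the candidates, and select $\tilde w_1,\dots,\tilde w_K$ as in Lemma 2.6.
> 4. For each $j$, solve the SVM and the linear program of Lemma 2.7.
> 5. Return the matrix $\hat W$ with rows $\hat w_j^TF$.

## 3 Applications

### 3.1 Membership laws

**Proposition 3.1.** Fix $L_0,\beta\ge1$, and let $s$ be of one of the following two kinds.

(a) *Dirichlet memberships.* The $s_j$ are independent $\mathrm{Gamma}(\alpha_j)$ variables, with $a/L_0\le\alpha_j\le\min(L_0a,\beta)$.

(b) *Log-concave memberships.* Here $a=1$, and the density on the orthant is proportional to $\prod_js_j^{\alpha_j-1}e^{-\Phi(s)}$. We require $1\le\alpha_j\le\beta$, $\ 0\preceq\nabla^2\Phi\preceq L_0I$, $\ 1/L_0\le\mu_j\le L_0$, and $\|\Sigma\|\le L_0$.

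Then Conditions 1 and 2 hold with some $L=L(L_0,\beta)$. For every $r\ge1$, Condition 3 holds with $\psi=4r+2$ once $aK$ exceeds a constant depending on $L_0,\beta,r$.

**Remark 3.1.** Take any $\Phi$ with $I/L_0\preceq\nabla^2\Phi\preceq L_0I$. The Brascamp–Lieb inequality gives $\|\Sigma\|\le L_0$, and adding a suitable linear term to $\Phi$ puts the mean at any chosen point of the open orthant. So class (b) is infinite-dimensional, and every community may interact with every other. If all $\alpha_j=1$, the sampling error in Theorem 2.8 is $K^C\log n/n$.

### 3.2 Network models

Let $\Theta$ have rows $\theta_i^T$, and let $P=\rho\,\Gamma\Theta B\Theta^T\Gamma$ with $\rho\le1$. The matrix $B\in[0,1]^{K\times K}$ is symmetric, with equal positive diagonal entries and smallest singular value $\lambda^*(B)>0$. The entries $\gamma_i\in[\gamma_{\min},1]$ of the diagonal matrix $\Gamma$ may depend arbitrarily on $\Theta$. Given $P$, the edges $A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(P_{ij})$ are independent for $i\le j$.

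Let $\hat V\hat M\hat V^T$ be the eigendecomposition of $A$ truncated to its $K$ eigenvalues of largest magnitude. Run Algorithm 1 on the rows $x_i$ of $\hat V$. Put
$$\tilde B=\hat W^{-T}\hat M\hat W^{-1},\qquad\hat\theta_i\propto\operatorname{diag}(\tilde B)^{1/2}\,\hat Wx_i,\qquad\|\hat\theta_i\|_1=1.$$

**Theorem 3.2 (Per-node recovery without pure nodes).** Assume Conditions 1–3 with $r=r(L)$, and $aK\ge C_0\log^2K$. Let $\chi=\max\{K,\,1/\gamma_{\min},\,1/B_{11},\,1/\lambda^*(B)\}$. There are constants $C,C'$ such that, if $n\rho\ge\chi^{C'}\log^4n$, then with probability $1-O(1/n)$ some permutation matrix $\Pi$ satisfies
$$\max_i\|\Pi\hat\theta_i-\theta_i\|_1\le\chi^C\left(\frac{\log^2n}{\sqrt{n\rho}}+\Big(\frac{\log n}n\Big)^{1/\beta}\right).$$

**Remark 3.2.** For $\beta\le2$, the dependence on $n$ and $\rho$ is $\tilde O(1/\sqrt{n\rho})$, the rate that [1] obtains with pure nodes. The OCCAM model [5] is covered too, because normalizing memberships in $\ell_2$ only multiplies $\gamma_i$ by a function of $\theta_i$. Pure nodes are necessary for identifiability when $\Theta$ is unrestricted [2]. Here Condition 3 restricts it.

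### 3.3 Topic models

Write the word-topic matrix, which has unit column sums, as $T=\Gamma\Theta$. Then $\gamma_i=\|e_i^TT\|_1$ is the total weight of word $i$, and it may depend on the word's topic profile $\theta_i$. The rows of the leading singular vectors of the co-occurrence matrix form an instance of Problem 1, and [1] bounds their row-wise error. Let $\hat T$ have rows $(\hat Wx_i)^T$, with each column rescaled to sum to one.

**Corollary 3.3 (Per-word recovery without anchor words).** Under the assumptions of Theorem 2.8, with probability at least $1-1/n$,
$$\max_i\frac{\|e_i^T(\hat T\Pi^T-T)\|_1}{\|e_i^TT\|_1}\le K^C\big(\epsilon+(\log n/n)^{1/\beta}\big).$$

## 4 Conclusions

We showed that the cone behind overlapping clustering models can be learned in polynomial time when no point is near a corner and the membership law has no algebraic structure. A spectral gap makes the supporting hyperplanes few and findable, and filling singles out the facets among them.

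The result has limits. The exponent of the polynomial grows very quickly with $L$, so the algorithm is not practical as stated. The theorem needs $aK\gtrsim\log^2K$, so it does not replace corner-finding for few communities or light overlap. Condition 2 also excludes heavy tails and well-separated modes.

# Appendix

## A Supporting hyperplanes from population moments

**Proof of Lemma 2.1.** For small $t$, let $e(t,y)=e^{\langle t,y\rangle}/\mathbb Ee^{\langle t,y\rangle}$. For a symmetric tensor $G$ of order $k\ge1$, define the Appell polynomial $P_G(y)=\langle G,\nabla_t^ke(0,y)\rangle$. We have
$$\mathbb E\,e(t,y)=1,\qquad\partial_{y_l}e=t_le,\qquad\mathbb E[y\,e(t,y)]=\nabla\log\mathbb Ee^{\langle t,y\rangle}.$$
Differentiating these identities in $t$ gives
$$\mathbb EP_G=0,\qquad\partial_lP_G=kP_{G(e_l)},\qquad\mathbb E[\langle u,y\rangle P_G]=\langle\kappa_{k+1}(u),G\rangle .$$

For $k=1$, we have $\mathbb EP_G^2\le2\|G\|^2$. For $k\ge2$, the Poincaré inequality gives $\mathbb EP_G^2\le Nk^2\sum_l\mathbb EP_{G(e_l)}^2$. By induction,
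$$\mathbb EP_G^2\le2(k!)^2N^{k-1}\|G\|_F^2 .$$
Since $P_G$ is centered, Cauchy–Schwarz yields $|\langle\kappa_{k+1}(u),G\rangle|\le2\,k!\,N^{(k-1)/2}\|G\|_F$. Take $G=\kappa_{k+1}(u)$. ∎

**Proof of Lemma 2.2.** Constants $C$ in this proof are absolute. The Taylor series of $\mathbb Ee^{tZ+uY}$ is dominated termwise by that of
$$\exp\Big(\Lambda|t|+2\sum_{k\ge2}(|t|+|u|)^k/k\Big).$$
Hence $\mathbb Ee^{tZ+uY}\le2e^{\Lambda/4}$ for real $|t|,|u|\le1/4$. Because $Z\ge0$, each function $\mathbb E[Z^iY^je^{-tZ}]$ with $i+j\le2$ is analytic and bounded by $Ce^{\Lambda/4}$ on the whole half-plane $\operatorname{Re}t>-1/8$.

Let $\varphi(t)=\mathbb Ee^{-tZ}$. For real $t$, let a subscript $t$ refer to the law reweighted by $e^{-tZ}/\varphi(t)$. Define
$$f_1=\varphi^2\,\big(\operatorname{Cov}_t(Z,Y)-\operatorname{Cov}(Z,Y)\big),\qquad f_2=\varphi^2\,\big(\operatorname{Var}_tY-\operatorname{Var}Y\big).$$
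Each $f_i$ is a quadratic form, with bounded coefficients, in the functions above. So it extends analytically to the half-plane, where it is bounded by $Ce^{\Lambda/2}$. For $|t|\le1/8$ in the half-plane,
$$f_1=\varphi^2\sum_{k\ge1}\kappa_{k+1,1}\frac{(-t)^k}{k!},\qquad f_2=\varphi^2\sum_{k\ge1}\kappa_{k,2}\frac{(-t)^k}{k!}.$$
The terms of either series with $k>D$ are at most $2(k+1)8^{-k}$. Hence $|f_i|\le Ce^{\Lambda/2}2^{-D}$ for these $t$.

The map $t\mapsto t/(t+1/4)$ sends the half-plane onto the unit disc, and the preimage of the disc of radius $1/3$ lies in $\{|t|\le1/8\}$. A real $t\ge0$ is sent to $1-1/(4t+1)$. Hadamard's three-circles theorem, together with $\log2/\log3>1/2$, gives
$$|f_i(t)|\le C\exp\Big(\frac\Lambda2-\frac D{8t+2}\Big)\qquad(t\ge0).$$

By Jensen's inequality, $\varphi(t)\ge e^{-\Lambda t}$. Put $t_*=13\Lambda/\delta^2$. Our choice of $D$ makes $|f_i|/\varphi^2\le\delta/2$ on $[0,t_*]$.

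Suppose $|\operatorname{Cov}(Z,Y)|>\delta$. On $[0,t_*]$ we then have $|\operatorname{Cov}_t(Z,Y)|\ge\delta/2$ and $\operatorname{Var}_tY\le3$. Cauchy–Schwarz gives $\operatorname{Var}_tZ\ge\delta^2/12$. Since $\frac d{dt}\mathbb E_tZ=-\operatorname{Var}_tZ$, we get $\mathbb E_{t_*}Z\le\Lambda-13\Lambda/12<0$. This contradicts $Z\ge0$. ∎

**Proof of Theorem 2.3.** Put
$$\eta=2^{-D},\qquad b=2(D+1)!,\qquad\tau=32Db\sqrt{\log2K}/\eta .$$
Cumulants are fixed polynomials in the moments, and the moments up to order $D+2$ are bounded by a power of $K$. So the input gives estimates $\hat m$ of $m=\mathbb Ey$ and $\hat{\mathcal T}_k$ of $\mathcal T_k$ whose Frobenius errors are below any prescribed inverse power of $K$.

*One round.* For $k=1,\dots,D$, draw a tensor $G_k$ of order $k$ with independent standard Gaussian entries. Form the symmetric matrix $M_k=\tau^{-1}\hat{\mathcal T}_{k+2}(G_k)$. Let $U$ be the span of $\hat m$ and of all eigenvectors of the $M_k$ whose eigenvalues exceed $\eta/2$ in magnitude. If $\dim U\le1+16Db^2/\eta^2$, add a $\delta$-net of the unit ball of $U$ to the list.

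*A round succeeds with inverse polynomial probability.* Fix $w\in\mathcal W$, and let $M_k^w=\mathcal T_{k+2}(w^{\otimes k})$. By Lemma 2.1, $\|M_k^w\|_F\le b$. Write $G_k=g_kw^{\otimes k}+G_k^\perp$, where the standard Gaussian $g_k$ is independent of $G_k^\perp$.

The matrix $\mathcal T_{k+2}(G_k^\perp)$ is a Gaussian series $\sum_\alpha g'_\alpha A_\alpha$. For every unit $u$,
$$\sum_\alpha\|A_\alpha u\|^2\le\|\mathcal T_{k+2}(u)\|_F^2\le b^2 .$$
Its expected norm is therefore at most $b\sqrt{2\log2K}$ [24, Theorem 4.1.1]. By Markov's inequality, with probability at least $1/2$, every $k$ satisfies
$$\|\mathcal T_{k+2}(G_k^\perp)\|\le4Db\sqrt{2\log2K},\qquad\|G_k^\perp\|_F^2\le4DK^k.$$
Independently, all $g_k$ lie in $[\tau,\tau+1]$ with probability at least $(e^{-(\tau+1)^2/2}/3)^D\ge K^{-C}$. On these events,
$$\|M_k-M_k^w\|\le\frac b\tau+\frac{4\sqrt2}{32}\eta+\frac\eta{32}\le\frac\eta4 ,$$
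where the third term covers the estimation error.

*A successful round captures $w$.* At most $16b^2/\eta^2$ singular values of $M_k^w$ exceed $\eta/4$. By Weyl's inequality, $U$ passes the dimension test. Let $u$ be a unit vector orthogonal to $U$. Then $\|M_k^wu\|\le\eta$ for every $k$.

Take independent copies $y_1,\dots,y_N$ of $y$, and set
$$Z=N^{-1/2}\sum_i\langle w,y_i\rangle,\qquad Y=N^{-1/2}\sum_i\langle u,y_i-m\rangle .$$
Then $Z\ge0$ and $\mathbb EZ\le\Lambda$. For $i+j\ge2$, we have $\kappa_{i,j}=\langle\mathcal T_{i+j},w^{\otimes i}\otimes u^{\otimes j}\rangle$. In particular, $\kappa_{k+1,1}=w^TM_k^wu$ and $\kappa_{k,2}=u^TM_k^wu$. Lemmas 2.1 and 2.2 give $|u^T\operatorname{Cov}(y)w|\le\delta$. Hence
$$|\langle u,w\rangle|\le\|I-\mathbb Eyy^T\|+\delta+|\langle u,m-\hat m\rangle|\,|\langle m,w\rangle|\le3\delta .$$
So $w$ is within $3\delta$ of $U$, and within $4\delta$ of the list.

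Finally, $\mathcal W$ contains a $\delta$-net of itself with at most $(3/\delta)^K$ points. After $K^C\log(2/p)$ rounds, every point of this net has had a successful round, with probability at least $1-p$. ∎

## B Normalizing the empirical points

Let $\nu=2\nu_0+2D+20$ and $p_n=CK\log n/n$. We use two events, which depend only on $s_1,\dots,s_n$.

**(E1)** Every Boolean combination of at most four polynomial inequalities of degree at most $2D+4$ has empirical frequency within $K^{-\nu}$ of its probability.

**(E2)** Every closed halfspace of probability at least $p_n$ contains some $s_i$.

The sets in (E1) have VC dimension $K^{O(D)}$. By the Vapnik–Chervonenkis inequality and the ε-net theorem [25], each event fails with probability at most $1/(4n)$.

**Proof of Lemma 2.4.** We work on (E1). Let $z=S^{-1/2}s$. Condition 1 gives $(a/L)I\preceq S\preceq2L^2a^2K\,I$. Hence $\mathbb Ezz^T=I$, and $z$ has Poincaré constant at most $\ell^2=L^2/a$. By (1), $\ell^2\le L^2K/(C_0\log^2K)$.

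For any matrix $H$, we have $\mathbb E\|Hz\|^2=\|H\|_F^2$ and $\operatorname{Var}\|Hz\|\le\ell^2\|H\|^2$. Exponential concentration gives
$$\big|\,\|Hz\|-\|H\|_F\big|\le\|H\|\sqrt K/100\quad\text{except with probability }K^{-\nu}.\tag{4}$$
Each $x_i$ is a positive multiple of $XS^{1/2}\hat z_i$, where $\hat z_i=S^{-1/2}(s_i+\|s_i\|_1\xi_i)$. Moreover,
$$\|\hat z_i-z_i\|\le2L^2K\epsilon\|z_i\|\le K^{-\nu}\|z_i\|.\tag{5}$$

Let $\mathcal I\subseteq[n]$ omit at most a $3K^{-\nu}$ fraction of the indices, and suppose $\|z_i\|\le2\sqrt K$ on $\mathcal I$. We claim that every unit $u$ satisfies
$$0.95\le\frac1n\sum_{i\in\mathcal I}\langle u,z_i\rangle^2\le1.05.\tag{6}$$
Indeed, the Poincaré inequality gives $\mathbb E\langle u,z\rangle^4\le1+4\ell^2$. So $\min(\langle u,z\rangle^2,K^2)$ has mean within $1/K$ of one. By (E1), its empirical mean differs from its mean by at most $K^{2-\nu}$. The omitted indices contribute at most $3K^{2-\nu}$, and the truncation is inactive on $\mathcal I$.

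*Existence of $F$.* By [22, Theorem 1.5], a randomized polynomial-time algorithm finds either $F$ satisfying (2) or a proper subspace containing more than a $\dim/K$ fraction of the points. Its output can be checked, so repetition reduces its failure probability to $1/(4n)$. We rule out the second outcome.

Consider a subspace of codimension $k\in[1,K-1]$, and let $H$ project onto its orthogonal complement. By (4), (5) and (E1), the fraction of $\hat z_i$ in the subspace is at most $\mathbb P(\|Hz\|^2\le k/2)+3K^{-\nu}$. If $k\ge K/10$, this is below $1/K$ by (4). If $k<K/10$, then $\operatorname{Var}\|Hz\|^2\le4\ell^2k$, and the Paley–Zygmund inequality gives
$$\mathbb P(\|Hz\|^2>k/2)\ge\frac k{4k+16\ell^2}\ge\frac{2k}K .$$
In both cases the fraction is below $1-k/K$.

*(a)* Scale $J$ so that $H=JS^{1/2}$ has $\|H\|_F=\sqrt K$. Let $\sigma_1$ and $\sigma_K$ be its extreme singular values. Then $\hat y_i=\sqrt KH\hat z_i/\|H\hat z_i\|$.

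Let $\mathcal I$ be the set of indices at which (4) holds for both $H$ and the identity. Since (E1) is uniform over $H$, inequality (6) applies. By (5), it also holds for the $\hat z_i$, with bounds $0.9$ and $1.1$. On $\mathcal I$, we have $|\,\|H\hat z_i\|-\sqrt K|\le\sigma_1\sqrt K/50$.

Testing (2) on the top left singular vector gives $0.9\sigma_1^2/(1+\sigma_1/50)^2\le1.1$, so $\sigma_1\le2$. Testing it on the bottom one gives $0.9\le1.1\sigma_K^2/0.96^2+3K^{1-\nu}$, so $\sigma_K\ge1/2$.

*(b)* The vector $y$ is twice the projection of $Hz$ onto the ball of radius $\sqrt K/2$. It is therefore a 4-Lipschitz function of $z$, which gives the Poincaré constant.

Let $y'=\sqrt KHz/\|Hz\|$. By (4), $y=y'$ except with probability $K^{-\nu}$. By (5) and (a), $\|\hat y_i-y_i'\|\le8K^{1/2-\nu}$. A monomial of degree $k\le D+2$ in $y'$ is bounded by $K^{k/2}$, and its level sets are covered by (E1). So all the moment errors are at most $K^{D+3-\nu}$.

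*(c)* Since $\|J^{-1}\|\le K$, the last bound puts $c$ within $K^{-3}$ of $\mathbb E[\omega s]$. Using $\mathbb E\|Hz\|^2=K$,
$$\mathbb E(\omega-1)^2\le\frac4K\,\mathbb E\big(\|Hz\|-\sqrt K\big)^2\le\frac8K\operatorname{Var}\|Hz\|\le\frac{32\ell^2}K .$$
Hence $\|\mathbb E[(\omega-1)s]\|\le\|S\|^{1/2}(32\ell^2/K)^{1/2}\le8L^2\sqrt a$.

For the entrywise bound, note that $|\omega-1|\le1$ always, and $|\omega-1|\le0.03$ when (4) holds. Since $s_j\ge0$,
$$|\mathbb E[(\omega-1)s_j]|\le0.03\mu_j+\|S\|^{1/2}K^{-\nu/2}.$$
As $\mu_j\ge1/(LK)$, both claims follow.

*(d)* Let $x=J^Tw$, so that $x_j=\sqrt a\,v_j/c_j$. We write $\asymp$ for equality up to factors depending on $L$. By (a),
$$\|w\|^2\asymp x^TSx=x^T\Sigma x+\langle x,\mu\rangle^2 .$$
By (c) and Condition 1, $\|x\|\asymp\|v\|/\sqrt a$, so $x^T\Sigma x\asymp\|v\|^2$. Finally,
$$|\langle x,\mu\rangle|\le|\langle x,c\rangle|+\|x\|\,\|c-\mu\|\le\sqrt a\,|\mathbf 1^Tv|+9L^2\sqrt a\,\|x\|.\qquad∎$$

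## C Finding the facets with empirical inputs

In this section we assume (E2) and the conclusions of Lemma 2.4. Put
$$\epsilon_1=5L^2K\epsilon,\qquad\epsilon_2=(1+R)\epsilon_1,\qquad t_n=(K^{\psi+1}p_n)^{1/\beta}.$$
By (1), all three are smaller than any prescribed constant.

**Lemma C.1.** Let $\|q-\mathbf 1\|\le R$. Suppose all coordinates of $q$ are at least $1/R$, except possibly one that is at least $t_n$. Then $\langle q,v\rangle\ge-\epsilon_2\|v\|$ for every $v\in v(\mathcal D)$.

*Proof.* Define $d$ by $d\circ\mu=q\circ c$. By Lemma 2.4(c), $d\le1.1(1+R)\mathbf 1$ and $\sqrt a\,\|d-\mathbf 1\|\le1.1R+9L^3$. So Condition 3 applies. We have $d_j\ge0.9q_j$, so $d_j<1/2$ implies $q_j<0.6$. This happens for at most $7R^2$ indices. Every closed halfspace containing $q\circ c$ thus has probability at least
$$K^{-\psi}(0.9/R)^{7\beta R^2}t_n^\beta\ge p_n .$$

Let $w\in\mathcal D$, $x=J^Tw$, and $x'=x+\epsilon\|x\|_\infty\mathbf 1$. For every $i$, we have $\langle x',\theta_i\rangle\ge\langle x,\theta_i+\xi_i\rangle\ge0$. By (E2), some $s_i$ satisfies $\langle x',s_i\rangle\le\langle x',q\circ c\rangle$. Hence $\langle x',q\circ c\rangle\ge0$. Dividing by $\sqrt a$ gives
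$$\langle q,v\rangle\ge-\epsilon\,\|v\|\,(1+R)\,\frac{\|c\|_1}{\min_jc_j}.$$
The last ratio is at most $1.25L^2K$. ∎

**Proof of Lemma 2.5.** The vector $x=e_j+2\epsilon\mathbf 1$ satisfies $\langle x,\theta_i+\xi_i\rangle\ge0$ for all $i$. The corresponding point of $v(\mathcal D)$ is proportional to $c_je_j+2\epsilon c$. Its $\ell_1$ distance from $e_j$ is at most $4\epsilon\|c\|_1/c_j\le\epsilon_1$. This proves the second claim.

For the first, let $v\in v(\mathcal D)$, $k=R/2$, and $\sigma=1+\epsilon_2\|v\|$. Write $v=v'+v''-v^-$, with three nonnegative vectors of disjoint supports. Here $v'$ holds the $k^2$ largest positive coordinates, or all of them if there are fewer.

Apply Lemma C.1 to
$$q=\mathbf 1-(1-1/R)\mathbf 1_{\operatorname{supp}v'}+k\,v^-/\|v^-\|,$$
omitting the last term if $v^-=0$. Since $\mathbf 1^Tv=1$, we get
$$(1-1/R)\|v'\|_1+k\|v^-\|\le\sigma .$$
In particular, $\|v''\|_\infty\le2\sigma/k^2$. Suppose $\|v''\|\ge4\sigma/k$. Then $q=\mathbf 1-kv''/\|v''\|$ has all coordinates at least $1/2$, and Lemma C.1 gives $\|v''\|\le\sigma/k$, a contradiction. So $\|v''\|<4\sigma/k$.

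These bounds give $\|v\|\le2\sigma$. Thus $\sigma\le1+2\epsilon_2\sigma$, which implies $\sigma\le1+1/R$ and $\|v\|\le3$. It follows that $\|v-v'\|\le5.5/k$ and $\|v'\|_1\le1+1.5/k$.

If $\|v'\|_1\ge1$, rescale $v'$ to sum to one. Otherwise add a multiple of $\mathbf 1$. Either operation puts $v'$ in the simplex and moves it by at most $\max(1.5/k,K^{-1/2})=1.5/k$. The total distance is at most $7/k\le\delta$. ∎

**Proof of Lemma 2.6.** By (2) and Lemma 2.4(b), Theorem 2.3 applies to $y$. We have
$$\langle w_j^*,y\rangle=\omega\sqrt a\,s_j/c_j\ge0,\qquad\mathbb E\langle w_j^*,y\rangle\le3\sqrt a,\qquad1/Q\le\|w_j^*\|\le2Q .$$
Since $3Q\sqrt{aN}\le\Lambda$, the vector $w_j^*/\|w_j^*\|$ lies in $\mathcal W$. So some $tu$ is within $11Q\delta$ of $w_j^*$.

On the hyperplane $\langle w,\hat m\rangle=\sqrt a$, the map $v$ changes distances by a factor of at most $Q$. By Lemma 2.5, $\mathcal D$ has a point within $Q\epsilon_1$ of $w_j^*$, and projection onto $\mathcal D$ is nonexpansive. Hence every $w_j^*$ has a candidate within $\delta'$. Also, every candidate is within $\delta'$ of the simplex $\Delta^*=\operatorname{conv}(w_1^*,\dots,w_K^*)$.

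*A candidate $w$ within $\delta'$ of $w_j^*$ is a loner.* Take a candidate more than $\zeta$ from $w$. Its nearest point in $\Delta^*$ is more than $\zeta-2\delta'$ from $w_j^*$. The barycentric coordinates $\lambda$ of that point satisfy $\|\lambda-e_j\|\le2(1-\lambda_j)$, so $1-\lambda_j>(\zeta-2\delta')/(2Q)$. This inequality is preserved by convex combinations. The distance from $w$ to the hull of all such candidates is therefore at least
$$\frac{\zeta-2\delta'}{2Q^2}-2\delta'>2\delta'.$$

*A candidate $w$ more than $2\zeta$ from every $w_j^*$ is not a loner.* The $K$ candidates near the vertices are all more than $\zeta$ from $w$, and their hull is within $2\delta'$ of $w$.

So the loners form $K$ nonempty groups, each within $2\zeta$ of one vertex. The vertices are at least $\sqrt2/Q>8\zeta$ apart, and the claim follows. ∎

**Proof of Lemma 2.7.** The SVM margin is the distance from $\tilde w_j$ to the hull of the other $\tilde w_k$. This is at least $1/Q-4\zeta$. Hence
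$$\langle h_j,w_j^*-w_k^*\rangle\ge1/Q-8\zeta=1/(2Q)\qquad(k\ne j).$$
On the hyperplane $\mathbf 1^Tv=1$, write the objective $\langle h_j,w\rangle$ as $\langle g,v\rangle$ plus a constant, with $g\perp\mathbf 1$. Then $\|g\|\le Q$ and $g_j-g_k\ge1/(2Q)$. Averaging over $k$ gives $g_j\ge1/(4Q)$.

Put $q=\mathbf 1-g/g_j$. Then
$$q_j=0,\qquad q_k\ge1/(2Q^2)\ \ (k\ne j),\qquad\|q-\mathbf 1\|\le4Q^2 .$$
The vector $v=v(\hat w_j)$ minimizes $\langle q,\cdot\rangle$ over $v(\mathcal D)$. Comparing it with the feasible point of Lemma 2.5 gives $\langle q,v\rangle\le(1+4Q^2)\epsilon_1\le\epsilon_2$.

Let $v_{-j}$ be $v$ with coordinate $j$ set to zero. If $v_{-j}\ne0$, Lemma C.1 applies to
$$q+t_ne_j-\frac{v_{-j}}{4Q^2\|v_{-j}\|}.$$
Using $\|v\|\le3$, we obtain $\|v_{-j}\|\le4Q^2(4\epsilon_2+3t_n)$. Finally, $|v_j-1|\le\sqrt K\|v_{-j}\|$, because $\mathbf 1^Tv=1$. ∎

**Proof of Theorem 2.8.** The events (E1) and (E2), the computation of $F$, and the listing step each fail with probability at most $1/(4n)$. There are at most $K^C\log n$ candidates, so every step takes polynomial time.

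Write $FX=\lambda J$ with $\lambda>0$. After relabeling, row $j$ of $\hat WX$ is $\lambda\sqrt a\;v(\hat w_j)^T\operatorname{diag}(c)^{-1}$. Take $\Omega=\lambda\sqrt a\operatorname{diag}(c)^{-1}$, and apply Lemmas 2.7 and 2.4(c). The last claim follows from
$$\gamma_i^{-1}\Omega^{-1}\Pi\hat Wx_i=(I+\Omega^{-1}E\Omega)(\theta_i+\xi_i).\qquad∎$$

## D Proofs for the applications

**Proof of Proposition 3.1.** Both laws have density proportional to $\prod_js_j^{\alpha_j-1}e^{-\Phi(s)}$, with $\Phi(s)=\mathbf 1^Ts$ in case (a).

*Conditions 1 and 2 in case (a).* The mean and variance of $s_j$ both equal $\alpha_j$. If $\alpha_j\ge1$, then $s_j$ is log-concave, so its Poincaré constant is at most $12\alpha_j$ [26]. If $\alpha_j<1$, its hazard rate is at least one. It is then a 1-Lipschitz image of an exponential variable, whose constant is $4$. Poincaré inequalities tensorize.

*Conditions 1 and 2 in case (b).* The KLS theorem [17, 18] states that a log-concave law has Poincaré constant at most an absolute constant times $\|\Sigma\|$. This gives Condition 2. It is our only use of that theorem, and for strongly convex $\Phi$ the Brascamp–Lieb inequality suffices.

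For the lower bound on $\Sigma$, let $\Xi_h=\sum_jh_j(s_j\partial_j\Phi-\alpha_j)$. Integration by parts gives
$$\mathbb E[\Xi_hf]=\mathbb E\langle h\circ s,\nabla f\rangle$$
whenever $f$ and $\nabla f$ grow at most polynomially. The boundary terms vanish because of the factors $s_j^{\alpha_j}$. Taking $f=1$ gives $\mathbb E\Xi_h=0$. Taking $f=\Xi_h$ then gives
$$\mathbb E\Xi_h^2=\sum_j\alpha_jh_j^2+\mathbb E\big[(h\circ s)^T\nabla^2\Phi\,(h\circ s)\big]\le C\|h\|^2.\tag{7}$$
Taking $f=\langle h,s\rangle$ gives $\operatorname{Cov}(\Xi_h,\langle h,s\rangle)\ge\|h\|^2/L_0$. By Cauchy–Schwarz and (7), $h^T\Sigma h\ge\|h\|^2/C$.

*Condition 3.* Constants may now depend on $r$. It suffices to treat a halfspace $\{\langle w,s-d\circ\mu\rangle\le0\}$. Let $h=d-\mathbf 1$, and define
$$U=\langle d\circ w,s-\mu\rangle,\qquad\Upsilon=\Phi(d\circ s)-\Phi(s)-\langle\alpha,h\rangle .$$
After the substitution $s\mapsto d\circ s$, the probability of the halfspace equals
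$$\prod_j\big(d_je^{1-d_j}\big)^{\alpha_j}\cdot\mathbb E\big[e^{-\Upsilon}\mathbf 1\{U\le0\}\big].\tag{8}$$
We have $te^{1-t}\ge e^{-(t-1)^2}$ for $t\ge1/2$, and $te^{1-t}\ge t$ for $t<1/2$. So the product in (8) is at least $e^{-C}\prod_{d_j<1/2}d_j^\beta$.

Conditions 1 and 2 give $\mathbb EU^4\le(1+4L^2/a)(\mathbb EU^2)^2$. Since $U$ is centered, Cauchy–Schwarz and Hölder's inequality yield
$$\mathbb P(U\le0)\ge\frac{(\mathbb E|U|)^2}{4\,\mathbb EU^2}\ge\frac{(\mathbb EU^2)^2}{4\,\mathbb EU^4}\ge\frac a{20L^2}.$$

It remains to control $\Upsilon$. In case (a), $\Upsilon=\langle h,s-\alpha\rangle$ and $|h_j|/(2r)\le1/2$. Hence $\mathbb Ee^{\Upsilon/(2r)}\le\exp(\sum_j\alpha_jh_j^2)\le C$. In case (b), $\Upsilon\le\Xi_h+L_0\|h\circ s\|^2/2$, so $\mathbb E\Upsilon_+\le C$ by (7). In both cases, Markov's inequality gives
$$\mathbb P(\Upsilon>4r\log K)\le a/(40L^2)$$
once $aK$ is large. The expectation in (8) is then at least $K^{-4r}a/(40L^2)\ge K^{-4r-1}$. Since $e^{-C}\ge1/K$, Condition 3 follows. ∎

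**Proof of Theorem 3.2.** We use the row-wise eigenspace bound of [2], as stated in [1, Theorem I.3] with its parameter $\xi$ set to $2$. Let $P=VMV^T$ have rank $K$, entries at most $\rho$, and smallest nonzero singular value $\lambda^*(P)$. Suppose that
$$\max_{i,j}|V_{ij}|\le\sqrt\rho,\qquad n\rho\ge\log^4n,\qquad\lambda^*(P)\ge4\sqrt{n\rho}\,\log^2n .$$
Then, with probability $1-O(Kn^{-2})$, every row of $\hat V\hat V^T-VV^T$ has norm
$$O\Big(\frac{K\sqrt{Kn\rho}}{\lambda^*(P)}\Big)\Big((K+\log^2n)\max_{i,j}|V_{ij}|+(K+1)n^{-4}\Big).$$

Below, $\lesssim$ and $O_\chi$ hide factors $\chi^C$, and $\Delta=\log^2n/\sqrt{n\rho}$.

*The population.* Apply (6) to the indices with $\|z_i\|\le2\sqrt K$. On these, $\|s_i\|_1\le K^2$. Since $S\succeq I/(LK)$, we get $\lambda_K(\Theta^T\Theta)\ge nK^{-6}$ on (E1). Hence $V=\Gamma\Theta Y$ for an invertible $Y$ with
$$YY^T=(\Theta^T\Gamma^2\Theta)^{-1},\qquad YMY^T=\rho B .$$
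It follows that
$$\|Y\|\lesssim n^{-1/2},\qquad\|Y^{-1}\|\le\sqrt n,\qquad\max_{i,j}|V_{ij}|\lesssim n^{-1/2},\qquad n\rho\lesssim\lambda^*(P)\le\|M\|\le n\rho .$$

*Reduction to Problem 1.* Conditionally on $P$, the cited bound applies. The rows of $\hat V\hat V^T-VV^T$ have norm $\lesssim\Delta/\sqrt n$, so its operator norm is $\lesssim\Delta$. Put $O=V^T\hat V$. Then
$$\|OO^T-I\|\lesssim\Delta,\qquad\hat V-VO=(\hat V\hat V^T-VV^T)\hat V .$$
Thus $x_i=\gamma_iX(\theta_i+\xi_i)$, with $X=O^TY^T$ and $\|\xi_i\|_1\lesssim\Delta$. For large $C'$, Theorem 2.8 applies. After relabeling, $\hat WX=(I+E)\Omega$, where
$$\|E\|\lesssim\Delta':=\Delta+(\log n/n)^{1/\beta}.$$

*The lengths of the corners.* By the matrix Bernstein inequality [24], $\|A-P\|\le C\sqrt{n\rho\log n}$ with probability at least $1-1/n$. Since $\hat M=O^TMO+\hat V^T(A-P)\hat V$, we get $\|X^T\hat MX-\rho B\|\lesssim\rho\Delta$. Substituting $\hat W^{-1}=X\Omega^{-1}(I+E)^{-1}$ gives
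$$\tilde B_{jj}=\rho B_{11}\Omega_{jj}^{-2}\big(1+O_\chi(\Delta')\big).$$
Therefore, uniformly in $i$,
$$\operatorname{diag}(\tilde B)^{1/2}\hat Wx_i=\gamma_i\sqrt{\rho B_{11}}\,\big(\theta_i+O_\chi(\Delta')\big).$$
Normalizing in $\ell_1$ at most doubles the $\ell_1$ error. ∎

**Proof of Corollary 3.3.** Let $\epsilon'$ be the per-point bound in Theorem 2.8. By (1), $K\epsilon'\le1/2$. After relabeling and dividing column $j$ by $\Omega_{jj}$, row $i$ of the unnormalized estimate is within $\gamma_i\epsilon'$ of $e_i^TT$ in $\ell_1$. Since $\sum_i\gamma_i=K$, every column sum is within $K\epsilon'$ of one. After the columns are rescaled, the error in row $i$ is at most $4K\epsilon'\gamma_i$. ∎
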